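\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\usepackage{hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\Per}{\operatorname{Per}}
\newcommand{\sgn}{\operatorname{sgn}}
\def\e{{\varepsilon}}
\def\O{{\Omega}}
\def\K{{\mathcal K}}
\def\D{{\mathcal D}}
\def\N{{\mathcal N}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{remark}[lemma]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title{Qualitative analysis of optimal fences in population dynamics:\\ sharp thresholds for the fragmentation of Robin coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the maximisation of $\int_\O j(u_\beta)$, where $-\mu\Delta u_\beta=g(u_\beta)$ is a monostable equation with boundary condition $\partial_\nu u_\beta+\beta u_\beta=0$, among the coefficients $0\le\beta\le1$ of given integral. Mazari and Privat proved that maximisers are characteristic functions $\one_\Gamma$. Their motivation was to find the fence that maximises the size of a logistic population. We determine the geometry of $\Gamma$ for small diffusivities $\mu$. It is governed by an explicit index $a$ of the pair $(g,j)$. In every dimension, optimal sets fragment if $a>1$, and if $a<1$ they converge to solutions of an isoperimetric problem that depends neither on $g$ nor on $j$. The size of a logistic population is exactly critical. For this criterion we prove that, in the plane, optimal fences have a bounded number of gaps if the curvature of $\partial\O$ stays below
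$\kappa_c=\frac{128}{27\sqrt3}-2-\frac{8}{9\pi}$. If the curvature exceeds $\kappa_c$ somewhere, the number of gaps is of order $1/(\sqrt\mu|\log\mu|)$, and we compute their distribution. In a disc and for $\mu$ small, the optimal set is exactly one arc if the radius is larger than $1/\kappa_c$, and it is exactly periodic if the radius is smaller. We also identify the limit fence for heterogeneous resources.
\end{abstract}

\noindent\textbf{Keywords:} Robin boundary conditions, Bilinear optimal control, Logistic equation, Fragmentation, Non-local perimeters, Periodic patterns.

\medskip
\noindent\textbf{AMS classification:} 49Q10, 49J45, 35B25, 35Q92.

\section{Introduction}
\subsection{Scope of the article and presentation of the problem}
\subsubsection{Informal presentation}
A population lives in a habitat $\O$ surrounded by a fence, and individuals leave through the fence at a rate $\beta(x)$. The total permeability $\int_{\partial\O}\beta$ is prescribed. Which fence supports the largest population?

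This question was raised by Mazari and Privat \cite{MP}. They showed that an optimal fence is sealed on one part of the boundary and as permeable as possible on the remaining part $\Gamma$. We call the components of $\Gamma$ the \emph{gaps} of the fence. Their theorem does not say how many gaps there should be, how wide they should be, or where they should lie. We answer these questions when the diffusivity is small.

\paragraph{Context}
Two effects compete. Neighbouring gaps shield each other, because each one lowers the density in front of the other. This favours a single wide gap. On the other hand, the growth law is concave, so that two overlapping depletions do more harm than two separate ones. This second effect has a longer range and favours many narrow gaps. For energetic criteria the first effect wins. For the size of a logistic population the two cancel exactly, and the outcome is decided at the next order by the curvature of the boundary.

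\subsubsection{Plan of the introduction}
Section \ref{Su:Pb} sets up the problem. Section \ref{Se:First} deals with non-critical criteria, section \ref{Se:Second} with the total population size, and section \ref{Se:Het} with heterogeneous resources. The method is described in section \ref{Se:Tech} and earlier work in section \ref{Se:Bib}.

\subsubsection{Problem under consideration}\label{Su:Pb}
\paragraph{Admissible coefficients}
Throughout, $\O\subset\R^d$, $d\ge2$, is a bounded domain whose boundary is connected and of class $C^\infty$. We write $H$ for the sum of the principal curvatures of $\partial\O$, counted positively for a ball, and $\kappa=H$ if $d=2$. For $\Gamma\subset\partial\O$, $|\Gamma|$ is its surface measure and $\Per(\Gamma)$ its perimeter in the manifold $\partial\O$. We fix $V_0\in(0,|\partial\O|)$ and set
$$\mathcal B=\Big\{\beta\in L^\infty(\partial\O):\ 0\le\beta\le1,\ \int_{\partial\O}\beta=V_0\Big\}.$$

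\paragraph{State equation and criterion}
Let $g,j\in C^\infty([0,\infty))$ satisfy
\begin{equation}\label{H}\tag{$\mathbf H$}
g(0)=g(1)=0,\qquad \big(g(u)/u\big)'<0\quad\text{and}\quad j'(u)>0\quad\text{for }u>0.
\end{equation}
For small $\mu>0$ and $0\le\beta\le1$, let $u_\beta$ be the unique positive solution (see Lemma \ref{Le:State}) of
\begin{equation}\label{E}\tag{$\mathbf E_\beta$}
-\mu\Delta u_\beta=g(u_\beta)\ \text{ in }\O,\qquad \partial_\nu u_\beta+\beta u_\beta=0\ \text{ on }\partial\O.
\end{equation}
The optimisation problem is
\begin{equation}\label{P}\tag{$\mathbf P_\mu$}
\max_{\beta\in\mathcal B}\ \mathcal J(\beta),\qquad \mathcal J(\beta)=\int_\O j(u_\beta).
\end{equation}
We use the following result \cite[Theorem 6]{MP}. Suppose that $g$ and $j$ are $C^2$, that $j'>0$ on $(0,\infty)$, and that for each $\beta\in\mathcal B$ the positive state exists, is unique, is linearly stable and belongs to every $W^{1,q}(\O)$, $q<\infty$. Then \eqref{P} has solutions, and each of them is a characteristic function. Here stability follows from $g'(u)<g(u)/u$. In all statements, $\Gamma_\mu$ is an \emph{arbitrary} set such that $\one_{\Gamma_\mu}$ solves \eqref{P}. Sets are understood up to null sets.

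\paragraph{The fragmentation index}
We define
$$a=\frac12\left(\frac{g''(1)}{g'(1)}-\frac{j''(1)}{j'(1)}\right).$$
For instance, $g(u)=u(1-u^p)$ and $j(u)=u^q$ give $a=1+\frac{p-q}2$. The energetic criterion corresponds to $q=p+2$, hence to $a=0$.

\subsection{First case: non-critical criteria}\label{Se:First}
\begin{theorem}\label{Th:Gen}
Let $d\ge2$ and assume \eqref{H}.
\begin{itemize}
\item[(i)] If $a<1$, then along any sequence $\mu\to0$ a subsequence of $\Gamma_\mu$ converges in $L^1(\partial\O)$ to a solution of
\begin{equation}\label{P0}\tag{$\mathbf P_0$}
\min_{|\Gamma|=V_0}\ \Big(\Per(\Gamma)-\frac\pi2\int_\Gamma H\Big).
\end{equation}
\item[(ii)] If $a>1$, there is $c>0$ such that $\Per(\Gamma_\mu)\ge c/\sqrt\mu$ for small $\mu$, and $\Gamma_\mu$ does not converge in $L^1(\partial\O)$ along any sequence $\mu\to0$.
\end{itemize}
\end{theorem}
Problem \eqref{P0} depends neither on $g$ nor on $j$. In a ball its solutions are the spherical caps.

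\subsection{Second case: the total population size}\label{Se:Second}
We now consider the problem that motivated \cite{MP}, in a homogeneous planar habitat:
\begin{equation}\label{L}\tag{$\mathbf H_{\log}$}
d=2,\qquad g(u)=u(1-u),\qquad j(u)=u.
\end{equation}
In the notation of \cite{MP}, this is the logistic model with resources $m\equiv1/\mu$. Here $a=1$. We set
$$\kappa_c=\frac{128}{27\sqrt3}-2-\frac8{9\pi}=0.4541\ldots,\qquad V_*=2\min\{V_0,\ |\partial\O|-V_0\}.$$

\begin{theorem}\label{Th:Crit}
Assume \eqref{L}. For small $\mu$, the set $\Gamma_\mu$ is the union of a finite number $N_\mu$ of arcs with disjoint closures.
\begin{itemize}
\item[(i)] If $\max\kappa<\kappa_c$, then $N_\mu$ is bounded. Along any sequence $\mu\to0$, a subsequence of $\Gamma_\mu$ converges to a minimiser $\Gamma_0$ of
$$\mathcal G(\Gamma)=\sum_{x\in\partial\Gamma}\big(\kappa_c-\kappa(x)\big)+\int_\Gamma\Big(\kappa^2-\frac{56}{81}\kappa\Big)$$
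among finite unions of arcs of total length $V_0$. Along this subsequence, $N_\mu$ is eventually the number of arcs of $\Gamma_0$.
\item[(ii)] If $\max\kappa>\kappa_c$, then $N_\mu\sqrt\mu\,|\log\mu|$ stays between two positive constants. Every weak limit of the measures $\frac12\sqrt\mu\,|\log\mu|\sum_{x\in\partial\Gamma_\mu}\delta_x$ has a density $\rho$, which solves
\begin{equation}\label{Eq:Bath}
\max\Big\{\int_{\partial\O}(\kappa-\kappa_c)\rho:\ 0\le\rho\le1,\ \int_{\partial\O}\rho\le V_*\Big\}.
\end{equation}
In particular, if $|\{\kappa=\kappa_c\}|=0$, then
$$N_\mu\sim\frac{\min\{|\{\kappa>\kappa_c\}|,\ V_*\}}{\sqrt\mu\,|\log\mu|}\qquad\text{as }\mu\to0.$$
\end{itemize}
\end{theorem}
In case (ii), the narrow gaps therefore fill the most curved part of the boundary. In a disc we obtain the exact form of the optimisers.

\begin{theorem}\label{Th:Disc}
Assume \eqref{L} and let $\O$ be a disc of radius $R\ne R_c:=1/\kappa_c=2.202\ldots$ There is $\mu_0>0$ such that the following holds for $0<\mu<\mu_0$.
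\begin{itemize}
\item[(i)] If $R>R_c$, the optimal sets are exactly the arcs of length $V_0$.
\item[(ii)] If $R<R_c$, every optimal set consists of $N_\mu$ equally spaced arcs of equal length, and $N_\mu\sim V_*/(\sqrt\mu\,|\log\mu|)$.
\end{itemize}
\end{theorem}

\begin{remark}
By scaling, the constraint $0\le\beta\le\alpha$ leads to the threshold $\alpha\kappa_c$. We do not treat the borderline case $\max\kappa=\kappa_c$, nor the analogue of Theorem \ref{Th:Crit} for $d\ge3$.
\end{remark}

\subsection{Heterogeneous resources}\label{Se:Het}
When resources are not constant, they select the fence at a lower order.
\begin{theorem}\label{Th:Het}
Let $d\ge2$ and let $m\in C^\infty(\overline\O)$ be positive. Let $\beta_\mu$ solve \eqref{P} with $j(u)=u$ and with $g(u)$ replaced by $u(m(x)-u)$. Set
$$\Theta=\frac{m-2\partial_\nu m}{2m^{3/2}}\quad\text{on }\partial\O.$$
Every weak-$*$ limit of $\beta_\mu$ as $\mu\to0$ maximises $\int_{\partial\O}\beta\Theta$ in $\mathcal B$. In particular, if the level sets of $\Theta$ are null, $\beta_\mu$ converges in $L^1$ to the characteristic function of the superlevel set of $\Theta$ of measure $V_0$.
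\end{theorem}
The proof is given in Appendix \ref{Ap:Het}.

\subsection{Comments on the proofs and technical context}\label{Se:Tech}
\paragraph{A triangle inequality inside the criterion}
At the scale $\sqrt\mu$, the criterion is to leading order a non-local perimeter, whose kernel changes sign when $a>0$. We write it as $(1-a)$ times a non-local perimeter with positive kernel, plus $a$ times a functional $\D$. The main observation, identity \eqref{Eq:Triangle}, is that $\D$ integrates the defect in the triangle inequality over triples of points on a geodesic. Hence $\D\ge0$, and on a line $\D$ vanishes only on half-lines and trivial sets. The positive part is handled through subadditivity, in the manner of Esedo\={g}lu and Otto \cite{EO}.

\paragraph{The critical case}
When $a=1$, an isolated endpoint of a gap costs nothing at leading order, so there is no perimeter bound. We first classify all blow-up limits of optimal sets. A logarithmic singularity of the switch function then shows that endpoints are isolated. After that we can compute the cost of an endpoint, which is a positive non-linear term minus a multiple of the curvature. Periodicity follows from the strict concavity of the full criterion as a function of the lengths of the arcs.

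\subsection{Related works and bibliographical references}\label{Se:Bib}
\paragraph{Optimisation of boundary conditions}
For the first eigenvalue, the Dirichlet part of the boundary of a ball that is least harmful is a spherical cap; see Denzler \cite{De}, and Cox and Uhlig \cite{CU}, who also study Robin coefficients. Such results rely on an energetic formulation. For non-energetic criteria, \cite{MP} gives the bang-bang property of maximisers and the relaxation of minimisers. We know of no earlier result on the number or the position of the gaps for \eqref{P}.

\paragraph{Fragmentation of resources}
The maximisation of the population size with respect to resources inside $\O$ goes back to Lou \cite{Lou}. Optimal resources concentrate for large $\mu$ \cite{MNP1} and fragment for small $\mu$ \cite{MRB}, with a lower bound of order $\mu^{-1/2}$ on their $BV$ norm \cite{MNP2}. Theorem \ref{Th:Gen}(ii) is the boundary counterpart of this bound. Periodicity was obtained in a discrete model, for some parameters, in \cite{NLY}, and the question was raised for the continuous model in \cite{MRB}. We refer to \cite{Na,HL} for the one-dimensional problem, and to \cite{FMP} for the regularity of optimal sets. Theorem \ref{Th:Crit} shows that fences behave differently from resources: a small diffusivity does not by itself cause fragmentation, and when fragmentation occurs its scale is not $\sqrt\mu$.

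\paragraph{Competing interactions}
The cancellation of a surface tension at a critical parameter, together with a monotonicity with respect to the scale, appears in the work of Muratov and Simon \cite{MS} on dipolar repulsion. Exact periodicity of minimisers in a one-dimensional singular perturbation problem goes back to M\"uller \cite{Mu}. In both works the energy is given explicitly, and the mechanism does not involve the curvature of a boundary.

\section{Preliminary material}\label{Se:Prelim}
\subsection{Rescaling}
Dividing $\mu$ and $g$ by $|g'(1)|$ and changing $j$ affinely, we assume that $g'(1)=-1$, $j(1)=0$ and $j'(1)=1$. We set
$$\e=\sqrt\mu,\qquad n=d-1,\qquad \O_\e=\O/\e,\qquad M=\partial\O_\e,\qquad E=\Gamma/\e.$$
Functions on $\overline\O$ are transported by $x\mapsto\e x$ without change of name. Thus the mean curvature of $M$ is $\e H$. Constants $c,C$ do not depend on $\e$ or $\beta$, and $\e$ is always small. The symbol $c_\e$ denotes a number that may depend on $\e$, but not on $\beta$ or on the position. We write $r=r(x,y)$ for the Euclidean distance, and $\K(x,y)$ for any kernel of the form $Cr^{1/2-n}e^{-cr}$.

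Write $g(1-s)=s-s^2g_2(s)$ and $j(1-s)=-s+s^2j_2(s)$. Then $g_2(s)-j_2(s)=a+sB(s)$ with $B$ smooth. Under \eqref{L}, $g_2=1$ and $B=0$. Setting $u_\beta=1-\e v$, we obtain
\begin{equation}\label{Eq:v}
-\Delta v+v=\e v^2g_2(\e v)\ \text{ in }\O_\e,\qquad \partial_\nu v=\beta(1-\e v)\ \text{ on }M.
\end{equation}
Integrating \eqref{Eq:v} over $\O_\e$ gives $\mathcal J(\beta)=-\e^2\int_{\partial\O}\beta+\e^{d+2}F(\beta)$, where
\begin{equation}\label{Eq:F}
F(\beta)=\int_M\beta v-\int_{\O_\e}\big(av^2+\e v^3B(\e v)\big).
\end{equation}
Hence \eqref{P} amounts to maximising $F$.

\subsection{Estimates on the state}
The next three lemmas are proved in Appendix \ref{Ap:Prelim}. Let $S_\lambda\beta$ be the solution of $(-\Delta+\lambda)z=0$ in $\O_\e$ with $\partial_\nu z=\beta$. Let $G_\lambda(r)$ be \emph{twice} the fundamental solution of $-\Delta+\lambda$ in $\R^d$. In terms of the Bessel function $\mathrm K_\nu$,
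$$G_\lambda(r)=\lambda^{\frac{n-1}2}G(\sqrt\lambda\, r),\qquad G(r)=2(2\pi)^{-d/2}r^{1-d/2}\,\mathrm K_{d/2-1}(r).$$
For $x,y\in M$ put $T_\lambda(x,y)=\partial_{\nu(x)}G_\lambda(r(x,y))$. Products of kernels denote compositions over $M$.

\begin{lemma}\label{Le:Kernel}
Let $\lambda$ range in a compact subset of $\{\operatorname{Re}\lambda>0\}$, and let $0<\gamma<\min\operatorname{Re}\sqrt\lambda$. For small $\e$, the operator $S_\lambda$ has the kernel $N_\lambda=\sum_{k\ge0}G_\lambda(-T_\lambda)^k$, and
$$|G_\lambda T_\lambda^k|(x,y)\le C(C\e)^k\,r^{1/2-n}e^{-\gamma r}\qquad(x\in\overline{\O_\e},\ y\in M).$$
The same bounds hold for the derivatives with respect to $\lambda$.
\end{lemma}

We introduce the symmetric kernel $W_\e$ on $M$ and its flat counterpart $W$:
$$W_\e=(1+a\partial_\lambda)N_\lambda\big|_{\lambda=1},\qquad W=(1+a\partial_\lambda)G_\lambda\big|_{\lambda=1}.$$
We also write $v=z+\e w$ with $z=S_1\beta$, so that
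\begin{equation}\label{Eq:w}
-\Delta w+w=v^2g_2(\e v),\qquad\partial_\nu w=-\beta v.
\end{equation}
For $x\in M$, let $t(x)$ be the largest $t$ such that $x$ is a point of $M$ nearest to $x-t\nu(x)$. If $\kappa_i$ are the principal curvatures of $\partial\O$, we set
\begin{equation}\label{Eq:R}
\mathcal R_\beta(x)=\beta(x)w(x)-\int_0^{t(x)}\big[aw(v+z)+v^3B(\e v)\big](x-t\nu(x))\prod_{i=1}^n(1-\e t\kappa_i)\,dt.
\end{equation}

\begin{lemma}\label{Le:State}
For small $\e$ and all $0\le\beta\le1$, \eqref{E} has a unique positive solution, and $|v|+|z|+|w|\le Ce^{-c\operatorname{dist}(\cdot,M)}$. Moreover $\mathcal R_0=0$, and for $0\le\beta,\beta'\le1$,
\begin{gather}
F(\beta)=\iint_{M\times M}W_\e(x,y)\beta(x)\beta(y)+\e\int_M\mathcal R_\beta,\label{Eq:Split}\\
|\mathcal R_\beta-\mathcal R_{\beta'}|(x)\le C|\beta-\beta'|(x)+\int_M\K(x,y)|\beta-\beta'|(y)\,dy.\label{Eq:Local}
\end{gather}
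\end{lemma}

\begin{lemma}\label{Le:Layer}
The function $q_\e(x)=\int_MW_\e(x,y)\,dy+\e\mathcal R_1(x)$ satisfies $q_\e=c_\e+\frac{1-a}2\e H+O(\e^2)$ uniformly on $M$. Under \eqref{L}, and with another constant $c_\e$,
$$q_\e=c_\e+\e^2\Big(\frac7{54}\kappa-\frac3{16}\kappa^2\Big)+O(\e^3).$$
\end{lemma}

For $\beta=\one_E$, the symmetry of $W_\e$ turns \eqref{Eq:Split} into
\begin{equation}\label{Eq:Master}
F(\beta)=\int_Eq_\e-\frac12\iint W_\e(x,y)|\beta(x)-\beta(y)|+\e\int_M(\mathcal R_\beta-\beta\mathcal R_1).
\end{equation}
Applying \eqref{Eq:Local} with the constant function $\beta'\equiv\beta(x)\in\{0,1\}$, we get
\begin{equation}\label{Eq:Local2}
|\mathcal R_\beta-\beta\mathcal R_1|(x)\le\int_M\K(x,y)|\beta(x)-\beta(y)|\,dy.
\end{equation}

\subsection{Translations along geodesics}
Let $SM$ be the unit tangent bundle of $M$, with the Liouville measure normalised so that each fibre has mass one. For $(x,e)\in SM$, write $\beta_t(x,e)=\beta(\exp_x(te))$. For $\beta=\one_E$, set
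$$\omega_E(t)=\int_{SM}|\beta_t-\beta_0|,\qquad \N(E)=\int_0^1\omega_E(t)\,dt.$$
We define $\omega_\Gamma$ on $\partial\O$ in the same way, so that $\omega_E(t)=\e^{-n}\omega_\Gamma(\e t)$. Let $b_n$ be the average of $|e_1|$ over $\mathbb S^{n-1}$.

\begin{lemma}\label{Le:Omega}
The function $\omega_E$ is continuous, even and subadditive, and $\omega_E(t)\le3(1+t)\N(E)$ for $t\ge0$. Moreover
$$\sup_{t>0}\frac{\omega_\Gamma(t)}t=\lim_{t\to0^+}\frac{\omega_\Gamma(t)}t=b_n\Per(\Gamma).$$
\end{lemma}
\begin{proof}
The first three properties hold because the geodesic flow preserves the Liouville measure. For $t\le1$, integrating $\omega_E(t)\le\omega_E(s)+\omega_E(t-s)$ over $s\in(0,1)$ gives $\omega_E(t)\le3\N(E)$. Larger values of $t$ follow by subadditivity.

Let $X$ be the generator of the geodesic flow of $\partial\O$. As $X$ is divergence free, the supremum and the limit both equal the total variation of $X\one_\Gamma$. If this is finite, testing against $(x,e)\mapsto Y(x)\cdot e$, for tangent vector fields $Y$, shows that $\Per(\Gamma)<\infty$. If $\Per(\Gamma)<\infty$, then $X\one_\Gamma=e\cdot D\one_\Gamma$, which has mass $b_n\Per(\Gamma)$.
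\end{proof}

\section{Proof of Theorem \ref{Th:Gen}}
\subsection{Expansion of the criterion}
Set $h(t)=\frac12|\mathbb S^{n-1}|\,t^{n-1}G(t)$. Since $(t^\nu \mathrm K_\nu)'=-t^\nu \mathrm K_{\nu-1}$, we have $h>0$ and $h'<0$. The scaling of $G_\lambda$ gives
$$\tfrac12|\mathbb S^{n-1}|\,t^{n-1}W(t)=h_a(t):=h(t)+\frac a2th'(t).$$
Integrating $G(|y|)$, $y\in\R^n$, over $y_2,\dots,y_n$ gives $\frac1\pi \mathrm K_0(|y_1|)$. Therefore
\begin{equation}\label{Eq:Moments}
\int_0^\infty h=\frac12,\qquad b_n\int_0^\infty th=\frac1\pi,\qquad b_n\int_0^\infty th_a=\frac{1-a}\pi.
\end{equation}
We have $h_a=(1-a)h+ah_1$. The following identity is the basis of the paper:
\begin{equation}\label{Eq:Triangle}
\D(E):=\int_0^\infty h_1\,\omega_E=\frac12\int_0^\infty\!\!\int_0^\infty\big(-h'(s+t)\big)\big[\omega_E(s)+\omega_E(t)-\omega_E(s+t)\big]\,ds\,dt\ \ge0.
\end{equation}
Indeed, the terms $\omega_E(s)$ and $\omega_E(t)$ each contribute $\frac12\int h\,\omega_E$, and the last one contributes $\frac12\int th'\omega_E$. The sign comes from subadditivity.

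\begin{proposition}\label{Pr:Exp}
With $c_\e$ as in Lemma \ref{Le:Layer}, let $\mathcal E_\e(\Gamma)=\e^{n-1}\big(c_\e|E|-F(\one_E)\big)$. Let $\N_\e(\Gamma)=\e^{n-1}\N(E)$. Then, uniformly in $\Gamma$,
\begin{equation}\label{Eq:Exp}
\mathcal E_\e(\Gamma)=\int_0^\infty h_a(t)\frac{\omega_\Gamma(\e t)}\e\,dt-\frac{1-a}2\int_\Gamma H+O\big(\e+\e\N_\e(\Gamma)\big).
\end{equation}
\end{proposition}
\begin{proof}
Use polar coordinates $y=\exp_x(te)$ on $M$. Up to the cut locus we have $ct\le r\le t$, and the Jacobian is at most $Ct^{n-1}$. Lemma \ref{Le:Omega} then gives
$$\iint\K(x,y)|\beta(x)-\beta(y)|\le C\int_0^\infty t^{-1/2}e^{-ct}\omega_E(t)\,dt\le C\N(E).$$
By \eqref{Eq:Local2}, the last term of \eqref{Eq:Master} is thus $O(\e\N(E))$. By Lemma \ref{Le:Kernel}, replacing $W_\e$ by $W(r)$ causes an error of the same order. For $t\le c/\e$ we have $r=t(1+O(\e^2t^2))$, and the Jacobian is $t^{n-1}(1+O(\e^2t^2))$. The range $t\ge c/\e$ contributes $O(e^{-c/\e}\N(E))$. Hence the middle term of \eqref{Eq:Master} is $-\int h_a\omega_E+O(\e\N(E))$. The first term is given by Lemma \ref{Le:Layer}.
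\end{proof}
The sets $\Gamma_\mu$ minimise $\mathcal E_\e$ under the constraint $|\Gamma|=V_0$.

\subsection{Conclusion}
\paragraph{Proof of (i).}
For a fixed set $\Gamma$ of finite perimeter, Lemma \ref{Le:Omega}, \eqref{Eq:Moments} and dominated convergence give
$$\mathcal E_\e(\Gamma)\to\mathcal E_0(\Gamma):=\frac{1-a}\pi\Big(\Per(\Gamma)-\frac\pi2\int_\Gamma H\Big).$$
In particular $\mathcal E_\e(\Gamma_\mu)\le C$. Let $\tilde h=(1-a)h$ if $0\le a<1$, and $\tilde h=h_a$ if $a<0$. Then $\tilde h\ge ch$ and $b_n\int t\tilde h=(1-a)/\pi$. By \eqref{Eq:Triangle}, replacing $h_a$ by $\tilde h$ does not increase the integral in \eqref{Eq:Exp}. This integral is therefore at least $c\N_\e$, which absorbs the error term and gives $\N_\e(\Gamma_\mu)\le C$.

By Lemma \ref{Le:Omega}, $\omega_{\Gamma_\mu}(\tau)\le C(\e+\tau)$ for all $\tau>0$. So $\one_{\Gamma_\mu}$ is within $C(\e+\tau)$, in $L^1$, of its averages over geodesic balls of radius $\tau$. Averaging is a compact operator, hence a subsequence converges in $L^1$ to some $\one_{\Gamma_0}$.

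Fix $t,\tau>0$ and let $k=\lfloor\tau/(\e t)\rfloor$. From $\omega_{\Gamma_\mu}(k\e t)\le k\,\omega_{\Gamma_\mu}(\e t)$ we deduce
$$\liminf_{\e\to0}\frac{\omega_{\Gamma_\mu}(\e t)}{\e t}\ge\frac{\omega_{\Gamma_0}(\tau)}\tau.$$
Letting $\tau\to0$ and using Fatou's lemma with $\tilde h$, we find $\liminf\mathcal E_\e(\Gamma_\mu)\ge\mathcal E_0(\Gamma_0)$. Hence $\Gamma_0$ solves \eqref{P0}.

\paragraph{Proof of (ii).}
Take a Morse function $\varphi$ on $\partial\O$ and a number $T>0$. Let $\Gamma$ be the set where the fractional part of $\varphi/(\e T)$ is less than $\vartheta_\e$, with $\vartheta_\e$ chosen so that $|\Gamma|=V_0$. This fractional part becomes equidistributed as $\e\to0$. Therefore $\vartheta_\e\to V_0/|\partial\O|$ and
$$\omega_\Gamma(\e t)\to\int_{S\partial\O}\chi\Big(\frac tT\,\nabla\varphi\cdot e\Big),$$
where $0\le\chi(s)\le2|s|$, with $\chi(s)=2|s|$ for small $|s|$. By \eqref{Eq:Exp} and \eqref{Eq:Moments},
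$$\lim_{T\to\infty}\lim_{\e\to0}T\e\,\mathcal E_\e(\Gamma)=\frac{2(1-a)}\pi\int_{\partial\O}|\nabla\varphi|<0.$$
Fixing $T$ large, we get $\mathcal E_\e(\Gamma_\mu)\le-c/\e$. On the other hand $|\mathcal E_\e|\le C(1+\N_\e)$ by Lemma \ref{Le:Omega}. It follows that
$$\int_0^1\omega_{\Gamma_\mu}(\e t)\,dt=\e\N_\e(\Gamma_\mu)\ge c.$$
The left-hand side is at most $b_n\e\Per(\Gamma_\mu)$, and it tends to zero along any sequence that converges in $L^1$. This proves (ii).\qed

\section{Proof of Theorem \ref{Th:Crit}}\label{Se:Crit}
In this section and the next one we assume \eqref{L}. We identify $M$ with $\R/|M|\mathbb Z$ by arclength, and functions on $M$ with periodic functions on $\R$. The kernels $G=h=\frac1\pi \mathrm K_0$ and $W=G+\frac s2G'$ are extended evenly to $\R$. Since $W=\frac12G+\frac12(sG)'$, we have
\begin{equation}\label{Eq:W}
\int_\R W=\frac12,\qquad\int_0^sW>0\ \text{ for }s>0,\qquad W(s)\sim-\sqrt{\frac s{8\pi}}\,e^{-s}\ \text{ as }s\to+\infty.
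\end{equation}

\subsection{The critical energy}
Let $k=-G'=\frac1\pi \mathrm K_1$, a positive decreasing function on $(0,\infty)$. For $0\le\beta\le1$ set $\D(\beta)=\int_Md_\beta$, where
$$d_\beta(y)=\iint_{x<y<x'}k(x'-x)\Big[\beta(x)(1-\beta(y))\beta(x')+(1-\beta(x))\beta(y)(1-\beta(x'))\Big]dx\,dx'.$$
The bracket equals $\beta(y)+\beta(x)\beta(x')-\beta(x)\beta(y)-\beta(y)\beta(x')$. Hence
\begin{equation}\label{Eq:Dquad}
\D(\beta)=\frac12\int_M\beta-\int_M\beta\,(W*\beta),
\end{equation}
and $\D(\one_E)$ is the quantity $\D(E)$ of \eqref{Eq:Triangle}. If $\int\beta=\int\beta'$, Lemmas \ref{Le:Kernel} and \ref{Le:State} give
\begin{equation}\label{Eq:Almost}
F(\beta')-F(\beta)=\D(\beta)-\D(\beta')+O(\e\|\beta-\beta'\|_{L^1(M)}).
\end{equation}

For $\beta:\R\to[0,1]$ and an interval $I$, let $\D(\beta;I)$ be the same triple integral, restricted to the triples $x<y<x'$ having at least one point in $I$. A \emph{step} is the characteristic function of a half-line. If $\D(\beta;\R)=0$, then $\beta$ is the characteristic function of a set, and both this set and its complement are intervals. Thus $\D(\beta;\R)=0$ if and only if $\beta$ is $0$, $1$ or a step.

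\begin{lemma}\label{Le:Liouville}
Let $\beta:\R\to[0,1]$. Assume that $\D(\beta;I)\le\D(\beta';I)$ for every bounded interval $I$ and every $\beta':\R\to[0,1]$ equal to $\beta$ outside $I$. Then $\beta$ is $0$, $1$ or a step.
\end{lemma}
\begin{proof}
Take $\beta'=0$ on $I$. Only the triples that straddle an endpoint of $I$ contribute to $\D(\beta';I)$, and their total weight is at most $2\int_0^\infty s^2k<\infty$. Hence $\D(\beta;\R)<\infty$.

It follows that every weak-$*$ limit of $\beta(\cdot+T)$, as $|T|\to\infty$, has zero energy. Such a limit is $0$, $1$ or a step, and the convergence holds in $L^1_{\rm loc}$. Translating further if the limit is a step, we find sequences $T^\pm\to\pm\infty$ along which $\beta(\cdot+T^\pm)$ tends to a constant $c_\pm\in\{0,1\}$. On $I=(T^-,T^+)$ take $\beta'=c_-\one_{x<0}+c_+\one_{x>0}$. Again only straddling triples contribute, and their contribution tends to zero by dominated convergence. So $\D(\beta;\R)=0$.
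\end{proof}

\subsection{Computation of the switch function}
Under \eqref{L}, $F(\beta)=\e^{-1}(\int_M\beta-\int_{\O_\e}v)$. Write $u=1-\e v$, and let $p$ be the adjoint state:
\begin{equation}\label{Eq:Adj}
-\Delta p+(2u-1)p=1\ \text{ in }\O_\e,\qquad\partial_\nu p+\e\beta p=0\ \text{ on }M.
\end{equation}
By the implicit function theorem, $u$ and $p$ depend smoothly on $\beta$. The derivative $\dot v$ in a direction $\phi$ solves $-\Delta\dot v+(2u-1)\dot v=0$ with $\partial_\nu\dot v+\e\beta\dot v=\phi u$. Testing this equation with $p$ gives
$$\dot F(\beta)[\phi]=\int_M\Phi_\beta\,\phi,\qquad\Phi_\beta=\frac{1-up}\e.$$
We shall work with $\Psi_\beta=-\e^{-1}\log(up)$, which is an increasing function of $\Phi_\beta$.

\begin{lemma}\label{Le:Switch}
Uniformly in $0\le\beta\le1$, we have $\Psi_\beta=2W*\beta+O(\e)$ on $M$. For every $x_0\in M$, the function
$$x\mapsto\Psi_\beta(x)+\frac2\pi\int_{x_0-1}^{x_0+1}\log|x-y|\,\beta(y)\,dy$$
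is $C$-Lipschitz on $\{|x-x_0|\le\frac12\}$.
\end{lemma}
\begin{proof}
Write $p=1-\e\zeta$. Then $-\Delta\zeta+(1-2\e v)\zeta=-2v$ and $\partial_\nu\zeta+\e\beta\zeta=\beta$. By the maximum principle, $\zeta=(1+2\partial_\lambda)S_\lambda\beta|_{\lambda=1}+O(\e)$. Hence $\Psi_\beta=v+\zeta+O(\e)=2W_\e\beta+O(\e)$ on $M$, and Lemma \ref{Le:Kernel} gives the first claim.

Next, $\partial_\nu\Psi_\beta=2\beta$ and
$$\Delta\Psi_\beta=\frac{\Delta v}u+\frac{\Delta\zeta}p+\e\frac{|\nabla v|^2}{u^2}+\e\frac{|\nabla\zeta|^2}{p^2}.$$
The functions $v$ and $\zeta$ are bounded, and so are their Laplacians and normal derivatives. They are therefore bounded in $W^{1,6}$ on unit balls \cite{SS}. Thus $\Psi_\beta-2z$ has zero normal derivative and a Laplacian bounded in $L^3$ on unit balls. It is bounded in $W^{2,3}$ on unit balls, hence uniformly Lipschitz.

Finally, $z=G_1\phi$, where $\phi=\beta-T_1\phi$ is bounded. In the plane, the kernel $T_1$ and its derivative in $x$ are bounded by $Ce^{-cr}$, so $\phi-\beta$ is uniformly Lipschitz. Near the diagonal, $G(r(x,y))+\frac1\pi\log|x-y|$ is uniformly Lipschitz. The logarithmic potential of a Lipschitz density is locally Lipschitz, and the second claim follows.
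\end{proof}

\subsection{Structure of the optimal sets}
\begin{proposition}\label{Pr:Arcs}
For small $\e$, the set $E_\e=\Gamma_\mu/\e$ is a finite union of arcs. The minimal length of the arcs of $E_\e$ and of $M\setminus E_\e$ tends to infinity as $\e\to0$.
\end{proposition}
\begin{proof}
We argue along an arbitrary sequence $\e\to0$ and extract subsequences freely. Let $\beta_\e=\one_{E_\e}$.

\emph{Step 1: there are points $y_\e$ such that $\beta_\e(y_\e+\cdot)$ converges to a step.}
By Proposition \ref{Pr:Exp}, $\mathcal E_\e=\D+O(\e+\e\N)$. For a single arc, $\D=O(e^{-c/\e})$ and $\N=1$. The average of $\omega_{E_\e}$ over a period is at least $c|M|$, so $\N(E_\e)\ge c$ by Lemma \ref{Le:Omega}. Comparison with a single arc thus gives
$$\D(E_\e)\le C\e\,\N(E_\e).$$
Let $n_\pm(y)=\int_0^1|\beta_\e(y\pm t)-\beta_\e(y)|\,dt\le1$. Then $d_{\beta_\e}\ge k(2)n_-n_+$. Consider the measure
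$$|\beta_\e(y')-\beta_\e(y)|\,\one_{\{0<y'-y<1\}}\,dy\,dy'.$$
It has mass $\N(E_\e)$, and its marginals are $n_+(y)\,dy$ and $n_-(y')\,dy'$. The integral of
$$n_-(y)+n_+(y')+\big(e^{-|\cdot|}*d_{\beta_\e}\big)(y)$$
against it is therefore at most $C\D(E_\e)$. So this expression is $O(\e)$ at some pair $y_\e<y_\e'<y_\e+1$ with $\beta_\e(y_\e)\ne\beta_\e(y'_\e)$.

Take a weak-$*$ limit of $\beta_\e(y_\e+\cdot)$. The first two terms show that it is not constant. The third shows that it has zero energy, because tensor products pass to the weak-$*$ limit. It is a step.

\emph{Step 2: for any points $x_\e$, every weak-$*$ limit $\bar\beta$ of $\beta_\e(x_\e+\cdot)$ is $0$, $1$ or a step.}
This is clear if the distance from $x_\e$ to $y_\e$ is bounded, so assume that it tends to infinity. Let $\beta':\R\to[0,1]$ equal $\bar\beta$ outside a bounded interval $I$. We modify $\beta_\e$ in two places. On $x_\e+I$ we replace it by $\beta'(\cdot-x_\e)$. On a large fixed interval around $y_\e$ we replace it by a translate of the step found above, chosen so as to restore the volume constraint.

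By optimality and \eqref{Eq:Almost}, this changes $\D$ by at least $-C\e$. By \eqref{Eq:Dquad}, a modification $\phi$ changes $\D$ by $\frac12\int\phi-\int\phi\,W*(2\beta_\e+\phi)$. As $W\in L^1$, this expression passes to the weak-$*$ limit in each of the two intervals, and the cross term tends to zero. The limit contribution near $y_\e$ vanishes, since all steps have zero energy. Hence $\D(\beta';I)\ge\D(\bar\beta;I)$, and Lemma \ref{Le:Liouville} applies.

\emph{Step 3: transition points are jumps of steps.}
Let $Z_\e$ be the closed set of points all of whose neighbourhoods meet both $E_\e$ and its complement in positive measure. On each component of $M\setminus Z_\e$, the function $\beta_\e$ is constant almost everywhere. The first order optimality condition provides $\psi_\e\in\R$ such that $\Psi_{\beta_\e}\ge\psi_\e$ a.e. on $E_\e$ and $\Psi_{\beta_\e}\le\psi_\e$ a.e. elsewhere. By continuity,
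\begin{equation}\label{Eq:Level}
\Psi_{\beta_\e}=\psi_\e\quad\text{on }Z_\e.
\end{equation}
Some points of $Z_\e-y_\e$ converge to the jump of the step found in Step 1. Lemma \ref{Le:Switch} and \eqref{Eq:W} then give $\psi_\e\to\frac12$.

Now let $x_\e\in Z_\e$ be arbitrary, and let $\bar\beta$ be as in Step 2. Then $2W*\bar\beta(0)=\frac12$. By \eqref{Eq:W}, this excludes the constants $0$ and $1$, and every step whose jump is not at the origin. Consequently, the distance between two points of $Z_\e$ can only tend to $0$ or to $\infty$.

\emph{Step 4: transition points do not cluster.}
Let $x_\e\in Z_\e$, and let $b\le b'$ be the extreme points of $Z_\e\cap[x_\e-2,x_\e+2]$. By Step 3, $\eta=b'-b\to0$. Up to a reflection, $\beta_\e=0$ on $(x_\e-1,b)$ and $\beta_\e=1$ on $(b',x_\e+1)$. If $\eta>0$, Lemma \ref{Le:Switch} gives
$$\Psi_{\beta_\e}(b')-\Psi_{\beta_\e}(b)\ge\frac2\pi\int_b^{x_\e+1}\log\frac{|y-b|}{|y-b'|}\,\beta_\e(y)\,dy-C\eta\ge\frac2\pi\,\eta\log\frac1\eta-C\eta>0,$$
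because the part of the integral over $(b,b')$ is $O(\eta)$. This contradicts \eqref{Eq:Level}. Hence $\eta=0$, and distinct points of $Z_\e$ are at a distance that tends to infinity.
\end{proof}

\subsection{The cost of an endpoint}
\begin{proposition}\label{Pr:Cost}
Let $\Gamma=\e E$ be a union of $N\ge1$ arcs, both depending on $\e$. Let $\ell_1,\dots,\ell_{2N}$ be the lengths of the arcs of $E$ and of $M\setminus E$, and assume that $\min_i\ell_i\to\infty$. Then, with the second constant $c_\e$ of Lemma \ref{Le:Layer},
\begin{equation}\label{Eq:Cost}
\mathcal G_\e(\Gamma):=\frac{16}{3\e}\big(c_\e|E|-F(\one_E)\big)=\mathcal G(\Gamma)+\frac{16}{3\e}\D(E)+o(N).
\end{equation}
Moreover, for small $\e$,
\begin{equation}\label{Eq:Dexp}
\sum_ie^{-\ell_i}\le\D(E)\le\sum_i\ell_ie^{-\ell_i}.
\end{equation}
\end{proposition}
\begin{proof}
We evaluate the three terms of \eqref{Eq:Master}, with $\beta=\one_E$. By Lemma \ref{Le:Layer},
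$$\int_Eq_\e=c_\e|E|-\frac{3\e}{16}\int_\Gamma\Big(\kappa^2-\frac{56}{81}\kappa\Big)+O(\e^2).$$

\emph{The quadratic term.} Let $s$ be the shortest signed arclength from $x$ to $y$. We have $r=|s|(1+O(\e^2s^2))$, and the component along $\nu(x)$ of the chord from $y$ to $x$ is $\frac12\e\kappa(x)s^2+O(\e^2|s|^3)$. So $T_\lambda(x,y)=\frac12\e\kappa(x)\,sG_\lambda'(s)+O(\e^2\K)$, and Lemma \ref{Le:Kernel} yields
$$N_\lambda(x,y)=G_\lambda(s)+\e\kappa(x)U_\lambda(s)+O(\e^2\K),\qquad U_\lambda=-\tfrac12G_\lambda*(sG_\lambda').$$
This holds for complex $\lambda$ near $1$, so it can be differentiated in $\lambda$. The Fourier transforms of $G_\lambda$ and $sG'_\lambda$ are $(\lambda+\xi^2)^{-1/2}$ and $-\lambda(\lambda+\xi^2)^{-3/2}$. Hence
$$U_\lambda(s)=\frac{1+\sqrt\lambda|s|}{8\sqrt\lambda}e^{-\sqrt\lambda|s|},\qquad\int_0^\infty sU_\lambda=\frac38\lambda^{-3/2},\qquad(1+\partial_\lambda)\Big|_{\lambda=1}\int_0^\infty sU_\lambda=-\frac3{16}.$$
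For an even kernel $U$ and a step $\beta$, one has $\frac12\iint U(x-y)|\beta(x)-\beta(y)|=\int_0^\infty sU$. The kernels decay exponentially and $\min\ell_i\to\infty$, so
$$\frac12\iint W_\e(x,y)|\beta(x)-\beta(y)|=\D(E)-\frac{3\e}{16}\sum_{x\in\partial\Gamma}\kappa(x)+o(\e N).$$

\emph{The non-linear term.} By \eqref{Eq:Local2}, $|\mathcal R_\beta-\beta\mathcal R_1|\le Ce^{-c\operatorname{dist}(\cdot,\partial E)}$. Centre the coordinates at any sequence of endpoints of $E$. Up to a reflection, $\O_\e$ converges to the half-plane $\{(x,t):t>0\}$ and $\beta$ converges to $\bar\beta=\one_{x>0}$. By local elliptic estimates, $v$ and $z$ converge locally uniformly to $\bar z$, and $w$ to $\bar w$, the unique bounded solutions of
\begin{equation}\label{Eq:Half}
-\Delta\bar z+\bar z=0,\quad\partial_\nu\bar z=\bar\beta,\qquad-\Delta\bar w+\bar w=\bar z^2,\quad\partial_\nu\bar w=-\bar\beta\bar z.
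\end{equation}
Thus $\mathcal R_\beta$ converges to $\overline{\mathcal R}_{\bar\beta}(x)=\bar\beta(x)\bar w(x,0)-2\int_0^\infty\bar w\bar z\,dt$. Likewise $\mathcal R_1$ converges to the constant $\overline{\mathcal R}_1$ obtained by putting $1$ in place of $\bar\beta$. We show in Appendix \ref{Ap:Const} that
\begin{equation}\label{Eq:Sigma}
-\int_\R\big(\overline{\mathcal R}_{\bar\beta}-\bar\beta\,\overline{\mathcal R}_1\big)=\frac8{9\sqrt3}-\frac38-\frac1{6\pi}=\frac3{16}\kappa_c.
\end{equation}
Split $M$ at the midpoints of the $2N$ arcs and apply dominated convergence on each piece. The convergence is uniform over the pieces, since the sequence of endpoints was arbitrary. We get $\int_M(\mathcal R_\beta-\beta\mathcal R_1)=-2N\cdot\frac3{16}\kappa_c+o(N)$, and \eqref{Eq:Cost} follows.

\emph{Proof of \eqref{Eq:Dexp}.} If $y$ lies in the $i$-th arc, a triple $x<y<x'$ contributes to $\D(E)$ only if $x$ and $x'$ lie outside this arc. It does contribute if they lie in the two adjacent unit intervals. The contribution of this arc is thus between $\ell_ik(\ell_i+2)$ and $\ell_i\int_{\ell_i}^\infty G$. Both quantities are comparable to $\sqrt{\ell_i}\,e^{-\ell_i}$.
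\end{proof}

\subsection{Conclusion}
The sets $\Gamma_\mu$ minimise $\mathcal G_\e$, and Proposition \ref{Pr:Cost} applies to them by Proposition \ref{Pr:Arcs}. For every fixed finite union of arcs $\Gamma$ of length $V_0$, we have $\mathcal G_\e(\Gamma)\to\mathcal G(\Gamma)$. In particular $\mathcal G_\e(\Gamma_\mu)\le C$.

\paragraph{Proof of (i).}
Since $\kappa_c-\kappa\ge c>0$ and $\D\ge0$, \eqref{Eq:Cost} bounds $N_\mu$. It then gives $\limsup\mathcal G(\Gamma_\mu)\le\inf\mathcal G$. Along a subsequence, $N_\mu$ is constant and the endpoints converge. Let $\Gamma_0$ be the limit set. Then $\mathcal G(\Gamma_0)\le\lim\mathcal G(\Gamma_\mu)$, and the inequality is strict if two endpoints merge. Hence $\Gamma_0$ minimises $\mathcal G$ and no endpoints merge.

\paragraph{Proof of (ii).}
Set $\Lambda=\log(1/\e)$, so that $\e\Lambda=\frac12\sqrt\mu\,|\log\mu|$. By \eqref{Eq:Cost}, $\D(E_\e)\le C\e N_\mu$. Fix $\delta\in(0,1)$. By \eqref{Eq:Dexp}, at most $C\e^\delta N_\mu$ of the lengths $\ell_i$ are smaller than $(1-\delta)\Lambda$. Counting the arcs of $E_\e$, and then those of its complement, we obtain
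$$2N_\mu(1-C\e^\delta)(1-\delta)\,\e\Lambda\le V_*.$$
Similarly, an arc $I\subset\partial\O$ contains at most $|I|/((1-\delta)\e\Lambda)+C\e^\delta N_\mu+1$ endpoints. Since $\delta$ is arbitrary, every weak limit of $\e\Lambda\sum_{x\in\partial\Gamma_\mu}\delta_x$ has a density $\rho$ that is admissible in \eqref{Eq:Bath}. Along the corresponding subsequence, \eqref{Eq:Cost} gives
$$\liminf\e\Lambda\,\mathcal G_\e(\Gamma_\mu)\ge\int_{\partial\O}(\kappa_c-\kappa)\rho.$$

Conversely, let $A\subset\partial\O$ be a finite union of arcs with $0<|A|<V_*$. Fill each component of $A$ with as many consecutive pairs of arcs of length $(1+\delta)\e\Lambda$ as possible, and put the first arc of each pair in $\Gamma$. The length that remains to be placed is $V_0-|A|/2+o(1)$, and $0<V_0-|A|/2<|\partial\O\setminus A|$. We distribute it proportionally among the components of $\partial\O\setminus A$, as one centred arc in each. For this competitor all lengths satisfy $\ell_i\ge(1+\delta)\Lambda$, so that $\D(E)=o(\e N)$ by \eqref{Eq:Dexp}. Therefore
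$$\e\Lambda\,\mathcal G_\e(\Gamma)\to\frac1{1+\delta}\int_A(\kappa_c-\kappa).$$
The functions $\one_A$ are weakly-$*$ dense in the admissible class of \eqref{Eq:Bath}. Letting $\delta\to0$, we conclude that $\rho$ solves \eqref{Eq:Bath}.

The value of \eqref{Eq:Bath} is positive, so $\int\rho\ge c$. If $|\{\kappa=\kappa_c\}|=0$, every solution has mass $\min\{|\{\kappa>\kappa_c\}|,V_*\}$. The approximating measures have mass $N_\mu\sqrt\mu\,|\log\mu|$, which completes the proof.\qed

\section{Proof of Theorem \ref{Th:Disc}}
If $R>R_c$, then $\mathcal G=2N(\kappa_c-1/R)+\text{constant}$, and its minimisers are the single arcs. Theorem \ref{Th:Crit}(i) gives $N_\mu=1$ for small $\mu$, and (i) follows by rotation invariance.

We now assume $R<R_c$. The asymptotic behaviour of $N=N_\mu$ is given by Theorem \ref{Th:Crit}(ii). In particular $|M|/N\le C_0\Lambda$ for some $C_0\ge1$. It remains to prove periodicity.

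\subsection{Computation of the second order derivative}
For $y\in M$, let $P(\cdot,y)$ solve $-\Delta P+(2u-1)P=0$ with $\partial_\nu P+\e\beta P=\delta_y$. In a direction $\phi$ we have $\dot u=-\e\int_MP(\cdot,y)u(y)\phi(y)\,dy$. Differentiating \eqref{Eq:Adj} gives
$$-\Delta\dot p+(2u-1)\dot p=-2\dot up,\qquad\partial_\nu\dot p+\e\beta\dot p=-\e\phi p.$$
Hence $\dot\Phi_\beta(x)=\int_M\mathcal H_\beta(x,y)\phi(y)\,dy$, where
$$\mathcal H_\beta(x,y)=\big[p(x)u(y)+u(x)p(y)\big]P(x,y)-2u(x)u(y)\int_{\O_\e}P(\cdot,x)P(\cdot,y)\,p.$$
By elliptic regularity, $\Phi_\beta(x)$ and $\mathcal H_\beta(x,y)$ are jointly continuous in $(\beta,x,y)$ for $x\ne y$, when $\{0\le\beta\le1\}$ carries the $L^1$ topology.

\begin{lemma}\label{Le:Hess}
Let $\delta\in(0,1)$. For small $\e$, all $0\le\beta\le1$ and all $x,y\in M$ with $r=r(x,y)\ge1$,
$$|\mathcal H_\beta(x,y)-2W(r)|\le C_\delta\,\e\,e^{-(1-\delta)r}.$$
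\end{lemma}
\begin{proof}
Fix $\gamma$ and $\lambda$ with $1-\delta<\gamma<\sqrt\lambda<1$. For small $\e$ we have $2u-1\ge\lambda$, so $0\le P\le N_\lambda$. The difference $Q=P(\cdot,y)-N_1(\cdot,y)$ satisfies $(-\Delta+1)Q=2\e vP$ and $\partial_\nu Q=-\e\beta P$. The function $Z=N_\lambda(\cdot,y)+S_\lambda[N_\lambda(\cdot,y)]$ satisfies $(-\Delta+1)Z\ge(1-\lambda)P$ and $\partial_\nu Z\ge P$. By comparison and Lemma \ref{Le:Kernel},
$$|Q|\le C\e Z\le C\e\,r^{-1/2}e^{-\gamma r}.$$
We also have $u,p=1+O(\e)$ and $\int_{\O_\e}N_1(\cdot,x)N_1(\cdot,y)=-\partial_\lambda N_\lambda(x,y)|_{\lambda=1}$. The convolution of $r^{-1/2}e^{-\gamma r}$ with itself in $\R^2$ is $O(e^{-(1-\delta)r})$. It follows that $\mathcal H_\beta=2W_\e+O(\e e^{-(1-\delta)r})$, and Lemma \ref{Le:Kernel} allows us to replace $W_\e$ by $W(r)$.
\end{proof}

\subsection{An upper bound on the lengths}
We claim that all the lengths $\ell_i$ of an optimal set satisfy
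\begin{equation}\label{Eq:Upper}
\ell_i\le C_1\Lambda,\qquad C_1=C_0+2.
\end{equation}
Fix $b\in\{0,1\}$. Among the $N$ arcs on which $\beta_\e=b$, choose a shortest one, of length $\ell\le C_0\Lambda$. Suppose that another one has length at least $\ell+2\Lambda$. Removing these two arcs leaves two blocks. Let $\phi_1$ and $\phi_2$ be the restrictions of $\beta_\e-b$ to the blocks, extended by zero. They have the same sign.

Let $\phi_1^s$ be obtained by rotating the first block by $s\in[0,\Lambda]$, in the direction that lengthens the short arc. Put
\begin{align*}
\mathcal I(s)&=F(b+\phi_1^s+\phi_2)-F(b+\phi_1^s)-F(b+\phi_2)+F(b)\\
&=\int_0^1\!\!\int_0^1\iint\mathcal H_{b+\tau\phi_1^s+\tau'\phi_2}(x,y)\,\phi_1^s(x)\phi_2(y)\,dx\,dy\,d\tau\,d\tau'.
\end{align*}
By rotation invariance, only the first of the four terms depends on $s$. Optimality therefore gives $\mathcal I(0)\ge\mathcal I(\Lambda)$.

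The two blocks are at arclength distance at least $\ell+s$. The pairs $(x,y)$, one point in each block, whose arclength distance lies in $[\sigma,\sigma+1]$ have measure $O(\sigma)$. For an arc of length $\sigma\le|M|/2$, the chord is at least $2\sigma/\pi$, and it equals $\sigma+o(1)$ if $\sigma\le\Lambda^2$. Taking $\delta=1/(4C_1)$, we obtain
$$\iint e^{-(1-\delta)r}\phi_1^s(x)\phi_2(y)\le Ce^{-(1-2\delta)(\ell+s)}\le C\e^{-1/2}e^{-\ell-s}.$$
Since $|\mathcal H_\beta|\le Ce^{-(1-\delta)r}$, this gives $|\mathcal I(\Lambda)|\le C\sqrt\e\,e^{-\ell}$.

By \eqref{Eq:W} and since $\ell\to\infty$, $W(r)<0$ for all the pairs considered. Keeping only the two unit intervals adjacent to the short arc, we get $2\iint W(r)\phi_1\phi_2\le-e^{-\ell}$. Lemma \ref{Le:Hess} then gives $\mathcal I(0)\le-(1-C\sqrt\e)e^{-\ell}<\mathcal I(\Lambda)$. This contradiction proves \eqref{Eq:Upper}.

\subsection{Concavity with respect to the lengths}
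Let $T$ be the smallest length in the optimal configuration. By Proposition \ref{Pr:Arcs}, $T\to\infty$. Consider the convex set
$$\mathcal C=\Big\{(\ell_1,\dots,\ell_{2N})\in[T,C_1\Lambda]^{2N}:\ \sum_{i\text{ odd}}\ell_i=V_0/\e,\ \ \sum_i\ell_i=|M|\Big\},$$
which contains the optimal configuration. For $x_1<\dots<x_{2N}<x_{2N+1}=x_1+|M|$, let
$$E=\bigcup_{i\text{ odd}}(x_i,x_{i+1}),\qquad \ell_i=x_{i+1}-x_i,\qquad f(x_1,\dots,x_{2N})=F(\one_E).$$
Then $\partial_if=(-1)^i\Phi_{\one_E}(x_i)$. For $l\ne i$, the derivative
$$f_{il}:=\partial_l\partial_if=(-1)^{i+l}\mathcal H_{\one_E}(x_i,x_l)$$
exists and is continuous. By rotation invariance, $\partial_if$ depends only on the differences $x_l-x_i$. Hence $f$ is $C^2$ and $\sum_lf_{il}=0$, so that
\begin{equation}\label{Eq:D2}
D^2f[\xi,\xi]=-\sum_{i<l}f_{il}\,(\xi_i-\xi_l)^2.
\end{equation}

Assume that $(\ell_i)\in\mathcal C$, and read the indices modulo $2N$. We use Lemma \ref{Le:Hess} with $\delta=1/(8C_1)$. If $x_i$ and $x_l$ are at arclength distance $\sigma$, it gives
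$$\mathcal H_{\one_E}(x_i,x_l)=(2+o(1))W(\sigma)\ \text{ if }\sigma\le4C_1\Lambda,\qquad|\mathcal H_{\one_E}(x_i,x_l)|\le Ce^{-\sigma/2}\ \text{ always}.$$
For neighbours we obtain $f_{i,i+1}\ge|W(\ell_i)|$. Suppose now that the shortest path from $x_i$ to $x_l$ consists of $K\ge2$ arcs, and let $\ell_m$ be the length of any one of them. Using the first estimate and \eqref{Eq:W} if $\sigma\le4C_1\Lambda$, and the second one if $\sigma>4C_1\Lambda\ge4\ell_m$, we find
$$|f_{il}|\le Ce^{-(\sigma-\ell_m)/4}|W(\ell_m)|\le Ce^{-(K-1)T/4}|W(\ell_m)|.$$
Moreover $(\xi_i-\xi_l)^2\le K\sum_m(\xi_{m+1}-\xi_m)^2$, the sum being over the arcs of the path. A given arc belongs to at most $K$ paths made of $K$ arcs. Hence \eqref{Eq:D2} yields
$$D^2f[\xi,\xi]\le-\Big(1-C\sum_{K\ge2}K^2e^{-(K-1)T/4}\Big)\sum_m|W(\ell_m)|\,(\xi_{m+1}-\xi_m)^2.$$
For small $\e$, $F$ is therefore a strictly concave function of $(\ell_i)\in\mathcal C$, and it has a unique maximiser in $\mathcal C$. Both $F$ and $\mathcal C$ are invariant under the shift $i\mapsto i+2$. The maximiser thus satisfies $\ell_{i+2}=\ell_i$ for all $i$, which proves (ii).\qed

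\appendix
\begin{center}\fbox{\textsf{\Large Appendix}}\end{center}

\section{Proof of the results stated in section \ref{Se:Prelim}}\label{Ap:Prelim}
\begin{proof}[Proof of Lemma \ref{Le:Kernel}]
By the jump relation \cite{McL}, the single layer potential $G_\lambda\phi$ has interior normal derivative $\phi+T_\lambda\phi$. For $x,y\in M$ we have $|(x-y)\cdot\nu(x)|\le C\e r^2$. Choose $\gamma'$ with $\gamma<\gamma'<\min\operatorname{Re}\sqrt\lambda$, and write $\K_\gamma=r^{1/2-n}e^{-\gamma r}$. Then $|G_\lambda|\le C\K_\gamma$ and $|T_\lambda|\le C\e\K_{\gamma'}$. Moreover
$$\int_M\K_\gamma(x,y')\K_{\gamma'}(y',y)\,dy'\le C\K_\gamma(x,y).$$
To see this, factor out $e^{-\gamma r(x,y)}$ by the triangle inequality, and split according to whether $r(x,y')\ge r(x,y)/2$. In each part, use that a ball of radius $s$ meets $M$ in measure at most $Cs^n$. The bounds follow by induction, and the Neumann series for $S_\lambda=G_\lambda(I+T_\lambda)^{-1}$ converges. The derivatives in $\lambda$ are estimated by Cauchy's formula.
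\end{proof}

\begin{proof}[Proof of Lemma \ref{Le:State}]
By Lemma \ref{Le:Kernel}, $0\le S_{1/2}1\le C$. For small $\e$, the functions $0$ and $S_{1/2}1$ are a subsolution and a supersolution of \eqref{Eq:v}. This gives a positive solution of \eqref{E} with $v$ bounded. Uniqueness is the classical consequence of the monotonicity of $g(u)/u$, see \cite{BHR}.

We use the following comparison principle. Suppose that $-\Delta U+c_1U=f$ and $\partial_\nu U+c_2U=\phi$, with $c_1\ge\frac34$ and $c_2\ge0$. Then
\begin{equation}\label{Eq:Max}
\|U\|_\infty\le C(\|f\|_\infty+\|\phi\|_\infty),\qquad\text{and}\qquad|U|\le4S_{1/2}\psi\ \text{ if }|\phi|\le\psi\text{ and }|f|\le S_{1/2}\psi.
\end{equation}
Let $v',z',w'$ correspond to $\beta'$, and let $\psi=|\beta-\beta'|$. Then $U=v-v'$ solves such a problem with $c_1=1+O(\e)$, $c_2=\e\beta$, $f=0$ and $\phi=(\beta-\beta')(1-\e v')$. Hence $|v-v'|+|z-z'|\le CS_{1/2}\psi$. By \eqref{Eq:w} and \eqref{Eq:Max}, $|w-w'|\le CS_{1/2}(\psi+S_{1/2}\psi)$. Thus
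$$\big(|v-v'|+|z-z'|+|w-w'|\big)(x)\le\int_M\K(x,y)\psi(y)\,dy\qquad(x\in\overline{\O_\e}).$$
Taking $\beta'=0$ gives the decay estimate. For $x,y\in M$ and $t<t(x)$ we have $r(x-t\nu,y)\ge\max\{t,r(x,y)/2\}$, and the Jacobian in \eqref{Eq:R} is bounded. Integrating in $t$ gives \eqref{Eq:Local}.

Finally, Green's formula gives $\partial_\lambda\int_M\beta S_\lambda\beta=-\int_{\O_\e}(S_\lambda\beta)^2$. Therefore $\iint W_\e\beta\beta=\int_M\beta z-a\int_{\O_\e}z^2$. Inserting $v=z+\e w$ in \eqref{Eq:F} and using normal coordinates, which cover $\O_\e$ up to a null set, we obtain \eqref{Eq:Split}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{Le:Layer}]
Take $\beta\equiv1$, let $t$ be the distance to $M$, and put $\varkappa=\e H$. On functions of $t$ we have $-\Delta=-\partial_t^2+(\varkappa+O(\e^2t))\partial_t$. In the plane the coefficient of $\partial_t$ is exactly $\varkappa/(1-\varkappa t)$. Each tangential derivative of $\varkappa$ gains a factor $\e$. All the expansions below are justified by inserting them in the equation, after a cut-off at $t=c/\e$, and applying \eqref{Eq:Max} to the difference.

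The profiles
$$z_0=e^{-t},\qquad z_1=\tfrac12(1+t)e^{-t},\qquad z_2=\tfrac38(1+t+t^2)e^{-t}$$
solve $-z_1''+z_1=-z_0'$ and $-z_2''+z_2=-z_1'-tz_0'$, with $z_1'(0)=z_2'(0)=0$. Thus $z=z_0+\varkappa z_1+O(\e^2)$ in general, and $z=z_0+\varkappa z_1+\varkappa^2z_2+O(\e^3)$ in the plane. After scaling we find on $M$
$$S_\lambda1=\lambda^{-1/2}+\frac\varkappa{2\lambda}+O(\e^2),\qquad\text{and}\qquad S_\lambda1=\lambda^{-1/2}+\frac\varkappa{2\lambda}+\frac{3\varkappa^2}{8\lambda^{3/2}}+O(\e^3)\ \text{ if }d=2.$$
The differentiated equation shows that these expansions can be differentiated in $\lambda$. Hence $\int W_\e(x,y)\,dy=1-\frac a2+\frac{1-a}2\varkappa+O(\e^2)$. Under \eqref{L}, this integral equals $\frac12-\frac3{16}\varkappa^2+O(\e^3)$.

In general $w=w_0(t)+O(\e)$, so $\mathcal R_1$ is constant up to $O(\e)$. This proves the first claim. Under \eqref{L}, $w=w_0+\varkappa w_1+\e\tilde w+O(\e^2)$, where the three profiles depend only on $t$. By \eqref{Eq:w},
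$$-w_0''+w_0=z_0^2,\quad w_0'(0)=1,\qquad-w_1''+w_1=2z_0z_1-w_0',\quad w_1'(0)=\tfrac12.$$
The solutions are $w_0=-\frac13(e^{-t}+e^{-2t})$ and $w_1=(\frac19-\frac t6)e^{-t}-(\frac59+\frac t3)e^{-2t}$. The coefficient of $\varkappa$ in \eqref{Eq:R} is
$$w_1(0)-2\int_0^\infty w_1z_0-2\int_0^\infty w_0(z_1-tz_0)=-\frac49+\frac5{12}+\frac{17}{108}=\frac7{54}.$$
So $\mathcal R_1=c_\e+\frac7{54}\e\kappa+O(\e^2)$, and the second claim follows.
\end{proof}

\section{Computation of the critical curvature}\label{Ap:Const}
We prove \eqref{Eq:Sigma}, dropping the bars in \eqref{Eq:Half}. Let $z_\lambda(x,t)=\lambda^{-1/2}z(\sqrt\lambda x,\sqrt\lambda t)$ and $\zeta=(1+2\partial_\lambda)z_\lambda|_{\lambda=1}$. Then $-\Delta\zeta+\zeta=-2z$ and $\partial_\nu\zeta=\beta$. Apply Green's formula to $\zeta$ and $w$ on the strips $\{|x|<T\}$. The lateral fluxes vanish as $T\to\infty$. In \eqref{Eq:Sigma} we may therefore replace $\mathcal R_\beta$ by
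$$\int_0^\infty\zeta z^2\,dt-\beta\,\zeta z\big|_{t=0}=\Big[\Big(1+\frac23\partial_\lambda\Big)\int_0^\infty z_\lambda^3\,dt-(1+\partial_\lambda)\,\beta\, z_\lambda(\cdot,0)^2\Big]_{\lambda=1},$$
and similarly for $\mathcal R_1$. Set
$$X=\int_\R\int_0^\infty\big(z^3-\beta e^{-3t}\big)\,dt\,dx,\qquad Y=\int_\R\beta\,\big(z(x,0)^2-1\big)\,dx.$$
The corresponding quantities for $z_\lambda$ are $\lambda^{-5/2}X$ and $\lambda^{-3/2}Y$. The left-hand side of \eqref{Eq:Sigma} is thus $\frac23X-\frac12Y$.

Let $U$ be a Dirac mass at the origin or an even, exponentially decaying kernel, and set
$$I[\widehat U]=\int_0^\infty sU(s)\,ds=\frac1\pi\int_0^\infty\frac{\widehat U(0)-\widehat U(\xi)}{\xi^2}\,d\xi.$$
Since $\int_\R(\sgn(x-s)\sgn(x-s')-1)\,dx=-2|s-s'|$, two such kernels satisfy
\begin{equation}\label{Eq:Sgn}
\int_\R\big[(U*\sgn)(V*\sgn)-\widehat U(0)\widehat V(0)\big]=-4I[\widehat U\widehat V].
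\end{equation}
Put $\eta=\sqrt{1+\xi^2}$. We have $\beta=\frac12(1+\sgn)$ and $z=\frac12(e^{-t}+\psi)$, where $\psi(\cdot,t)$ is the odd function obtained by applying the multiplier $e^{-\eta t}/\eta$ to $\sgn$. The even parts of the integrands of $X$ and $Y$ are
$$\tfrac38e^{-t}(\psi^2-e^{-2t})\qquad\text{and}\qquad\tfrac18(\psi^2-1)+\tfrac14(\psi\sgn-1).$$
By \eqref{Eq:Sgn},
$$X=-\frac32\,I\Big[\frac1{\eta^2(1+2\eta)}\Big]=-\frac32\,I\Big[\frac1{\eta^2}-\frac2\eta+\frac4{1+2\eta}\Big],\qquad Y=-\frac12I[\eta^{-2}]-I[\eta^{-1}].$$
We have $I[\eta^{-2}]=\frac12$. The substitution $\xi=\sinh\tau$ gives $I[\eta^{-1}]=\frac1\pi$ and
$$I\Big[\frac1{1+2\eta}\Big]=\frac2{3\pi}\int_0^\infty\Big(\frac1{1+\cosh\tau}-\frac1{1+2\cosh\tau}\Big)d\tau=\frac2{3\pi}-\frac2{9\sqrt3}.$$
Therefore
$$\frac23X-\frac12Y=-\frac34I[\eta^{-2}]+\frac52I[\eta^{-1}]-4I\Big[\frac1{1+2\eta}\Big]=\frac8{9\sqrt3}-\frac38-\frac1{6\pi}.$$

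\section{Proof of Theorem \ref{Th:Het}}\label{Ap:Het}
We work in $\O_\e$, where $m$ is $C\e$-Lipschitz. The function $b=\partial_\nu m/m$ is computed in the original variables. Let $u_0$ be the state for $\beta=0$, and let $p_0$ solve $-\Delta p_0+(2u_0-m)p_0=1$ with $\partial_\nu p_0=0$. Sub- and supersolutions give, as in Lemma \ref{Le:Layer},
$$u_0=m\Big(1-\frac{\e b}{\sqrt m}e^{-\sqrt m\,t}\Big)+O(\e^2),\qquad p_0=\frac1m\Big(1+\frac{\e b}{\sqrt m}(2+\sqrt m\,t)e^{-\sqrt m\,t}\Big)+O(\e^2).$$
In the correctors, $m$ and $b$ are evaluated at the nearest point of $M$. In particular $u_0p_0=1+\e b/\sqrt m+O(\e^2)$ on $M$.

Write $u_\beta=u_0-\e v$. Then $-\Delta v+(2u_0-m)v=\e v^2$ and $\partial_\nu v=\beta(u_0-\e v)$. As in Lemma \ref{Le:State}, $0\le v\le Ce^{-ct}$. Testing with $p_0$ gives $\int_{\O_\e} v=\int_M\beta-\e F(\beta)$, where now
\begin{equation}\label{Eq:Fhet}
F(\beta)=-\int_M\frac{b\beta}{\sqrt m}+Q(\beta)+O(\e|M|),\qquad Q(\beta)=\int_M\beta p_0v-\int_{\O_\e}p_0v^2.
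\end{equation}
So $\beta_\mu$ maximises $F$.

\paragraph{Freezing the coefficient.}
Fix $y\in M$ and let $\lambda=m(y)$. The function $v-\lambda S_\lambda\beta$ solves a Neumann problem for $-\Delta+\lambda$ whose data are $O(\e\psi)$, where $\psi=(C+r(\cdot,y)^2)^{1/2}$. Using the barrier $C\e(\psi+CS_\lambda\psi)$ and Lemma \ref{Le:Kernel}, we get $|v-\lambda S_\lambda\beta|\le C\e\psi$.

We apply this at each point $x$, taking for $y$ a nearest point $\bar x$ of $M$. Up to $O(\e|M|)$, the two integrals in $Q$ become
$$\iint N_{m(y)}(y,y')\beta(y)\beta(y')\quad\text{and}\quad\int_{\O_\e}\iint\big[\lambda N_\lambda(x,y)N_\lambda(x,y')\big]_{\lambda=m(\bar x)}\beta(y)\beta(y')\,dy\,dy'\,dx.$$
Since $|m(\bar x)-m(y)|\le C\e\, r(x,y)$, replacing $m(\bar x)$ by $m(y)$ costs $O(\e|M|)$. The integral in $x$ then equals $-\lambda\partial_\lambda N_\lambda(y,y')$. Lemma \ref{Le:Kernel} and polar coordinates give
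\begin{equation}\label{Eq:Qhet}
Q(\beta)=\int_{SM}\int_0^\infty\big(2h^y(t)+t(h^y)'(t)\big)\,\beta_0\beta_t\,dt+O(\e|M|),\qquad h^y(t)=h\big(\sqrt{m(y)}\,t\big),
\end{equation}
where $y$ is the base point in $SM$.

\paragraph{Conclusion.}
For numbers in $[0,1]$ we have $\beta_0\beta_{-s}+\beta_0\beta_t-\beta_{-s}\beta_t\le\beta_0$. Multiply this inequality by $-(h^y)'(s+t)\ge0$, and integrate over $s,t>0$ and over $SM$. In the third term, move along the geodesic flow by $s$. This changes $m$ by $O(\e s)$, and hence the integral by $O(\e|M|)$. The left-hand side becomes \eqref{Eq:Qhet}. By \eqref{Eq:Moments},
$$Q(\beta)\le\int_M\frac\beta{2\sqrt m}+O(\e|M|).$$
If $\beta\in\mathcal B$ is a fixed characteristic function on $\partial\O$, then $\int_{SM}|\beta_t-\beta_0|=o(|M|)$ for each $t$. In that case \eqref{Eq:Qhet} shows that equality holds up to $o(|M|)$.

By \eqref{Eq:Fhet}, we obtain $\e^nF(\beta)\le\int_{\partial\O}\beta\Theta+O(\e)$ uniformly in $\mathcal B$, with equality in the limit for every fixed characteristic function. The maximum of $\int\beta\Theta$ in $\mathcal B$ is attained at a characteristic function. Hence $\int\beta_\mu\Theta$ converges to this maximum. If the level sets of $\Theta$ are null, the maximiser is unique and is the characteristic function of a superlevel set, so weak-$*$ convergence implies $L^1$ convergence.\qed

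\end{document}
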